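# The tails of Metropolis-adjusted Dirichlet priors solve an eikonal equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metropolis-adjusted Dirichlet (MAD) sequence defines a prior on count distributions only implicitly. We ask what a draw from this prior looks like far from the origin. We prove that its negative log-probabilities satisfy an explicit nonlinear equation on the lattice, almost surely and up to polylogarithmic errors. For the Dirichlet weights this is a graph eikonal equation driven by the base measure. Hence geometric base measures produce Gaussian tails, power laws with finite mean produce Poisson-type tails, and multivariate tails are geodesic distances. Larger weights give doubly exponential tails with a rate that ignores the base measure and, beyond a sharp threshold, finite support. All results extend to the martingale posterior.

## 1 Introduction

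A nonparametric prior for count data is usually elicited through its mean, but the mean may say little about the tails of an individual draw. Let $P\sim\mathrm{DP}(\alpha,P_0)$ be a Dirichlet process (DP) on the nonnegative integers, and let $p$ and $p_0>0$ be the probability mass functions of $P$ and $P_0$. Then $\mathbb E\{p(y)\}=p_0(y)$, whereas the representation of $P$ by independent gamma variables gives

$$-\alpha\,p_0(y)\log p(y)\overset{\rm d}{\longrightarrow}\mathrm{Exp}(1),\qquad y\to\infty. \tag{1}$$

A geometric base measure thus yields doubly exponentially small probabilities. This is a discrete form of the phenomenon described by Doss and Sellke (1982).

Agnoletto, Rigon and Dunson (2025) proposed MAD sequences as an alternative that shares information between neighboring counts. One draws $Y_n$ from $p_{n-1}$ and sets

$$p_n(y)=(1-w_n)p_{n-1}(y)+w_nk_n(y\mid Y_n), \tag{2}$$

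where $k_n$ is the Metropolis–Hastings kernel with target $p_{n-1}$ and proposal $k_*$. The prior is the law of $p=\lim_n p_n$. Its mean is again $p_0$, but no representation like the one behind (1) is available. What tails does $p$ have, and are they decided by the base measure, the kernel or the weights?

In this paper we answer this question. Write $L=-\log p$ and $V=-\log p_0$. For the Dirichlet weights $w_n=(\alpha+n)^{-1}$ we prove that, up to polylogarithmic errors,

$$\sum_x k_*(x\mid y)\{L(y)-L(x)\}_+\approx V(y). \tag{3}$$

The positive part comes from the minimum in the acceptance probability. In one dimension, (3) says that $L$ is an integral of $V$, rather than an exponential of $V$ as in (1). We obtain the analogous equation for weights of order $c/n$ and show that its solutions have four regimes.

MAD sequences are conditionally identically distributed (Berti et al., 2004). Work on the limits of such sequences has addressed absolute continuity (Berti et al., 2013; Fong et al., 2023) and Gaussian approximations (Fortini and Petrone, 2020; Agnoletto et al., 2025). For recent results on calibration, see Frazier and Wang (2026). We know of no earlier result on the tails or the zeros of a MAD prior. The closest results concern two-color urns with point-mass updates (Pemantle, 1990; Sidorova, 2018). For weights of order $c/n$, they show that a color can disappear exactly when $c>1$.

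Two deterministic theories enter our analysis. Equation (3) is the graph eikonal equation with exponent one, used in image processing and data analysis (Desquesnes et al., 2013). Its continuum limit on random geometric graphs was found by Calder and Ettehad (2022). The zeros of $p$ are constrained by threshold growth (Gravner and Griffeath, 1996; Morris, 2000). Our main contribution is to derive both structures from the random recursion (2).

## 2 The implicit prior of a MAD sequence

Let $\mathcal Y=\{0,1,\dots\}^d$, let $|y|$ be the $\ell_1$ norm, and put $\ell(y)=\log(3+|y|)$. We assume that $p_0(y)>0$ for all $y$.

For $j=1,\dots,d$, let $g_j$ be a symmetric probability mass function on $\mathbb Z$ that is nonincreasing on $\{0,1,\dots\}$, has $g_j(1)>0$, and has a finite exponential moment. Let $Z$ have mass function $g(z)=\prod_jg_j(z_j)$. The base kernel is

$$k_*(x\mid y)=q(y,x)=\frac{g(x-y)}{G(y)},\qquad G(y)=\sum_{x\in\mathcal Y}g(x-y)\in[2^{-d},1].$$

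This covers the rounded Gaussian kernels recommended by Agnoletto et al. (2025), with arbitrary bandwidths, and uniform kernels renormalized at the boundary. We write $q(y,B)=\sum_{x\in B}q(y,x)$. The kernel in (2) is determined by

$$p_{n-1}(x)k_n(y\mid x)=\min\{p_{n-1}(x)q(x,y),\;p_{n-1}(y)q(y,x)\},\qquad x\ne y, \tag{4}$$

with the remaining mass placed at $x$. In particular, $k_n(x\mid x)\ge g(0)$.

Since (4) is symmetric in $x$ and $y$, each $p_n(y)$ is a bounded martingale, and the limit $p$ is almost surely a probability mass function. We denote its support by $S$, so that $L=\infty$ outside $S$. Unless otherwise stated, the weights $w_n\in(0,1)$ satisfy

$$w_n=c/n+O(n^{-2})\qquad\text{for some }c>0. \tag{5}$$

The Dirichlet weights have $c=1$. The weights $(2-n^{-1})(n+1)^{-1}$ of Fong et al. (2023) have $c=2$.

**Remark 1.** Given data $y_{1:m}$, the future is a MAD sequence started from $p_m$, and its weights satisfy (5) with the same $c$. By (4), $1-w_n\le p_n(y)/p_{n-1}(y)\le1/p_{n-1}(y_n)$, so $-\log p_m-V$ is bounded. This remains true if $p_m$ is averaged over permutations of the data. Our theorems therefore hold for the martingale posterior, with the same deterministic asymptotics, whatever the data.

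### 2.1 A balance equation

For $f:\mathcal Y\to[0,\infty]$ and real $t\ge0$, define

$$\Phi_y(t;f)=(1-c)t+c\sum_xq(y,x)\{t-f(x)\}_+ .$$

Our basic result requires no assumption on the tails of $p_0$.

**Theorem 1.** *Almost surely there is a finite $C$ such that, for every $y\in\mathcal Y$:*

*(a) $\Phi_y(t;L)\le V(y)+C\ell(y)^{1/2}$ for every real $t$ with $0\le t\le L(y)$;*

*(b) if $y\in S$, then $\Phi_y(L(y);L)\ge V(y)-C\{\log(3+|y|+L(y))\}^{d+3}$.*

For $c=1$ this is the precise form of (3). The mechanism is as follows. A value $x$ starts to be drawn regularly when $\log n$ reaches about $L(x)$, and its probability then barely changes. A much less probable neighbor $y$ receives from $x$ an amount proportional to its own probability, because of the minimum in (4). Thus $x$ adds $c\,q(y,x)$ to the growth exponent of $np_n(y)$. At time $n=e^t$ the accumulated growth is $\Phi_y(t;L)$, and $y$ starts to be drawn when this offsets its initial deficit $V(y)$.

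Letting $t\to\infty$ in part (a), and using that $g$ is positive on nearest neighbors, gives the following.

**Corollary 1.** *Almost surely, $q(y,S)\le1-1/c$ for every $y\notin S$. In particular, $S=\mathcal Y$ if $c\le1$.*

### 2.2 Tails under the Dirichlet weights

For $d=1$, the kernel enters only through $\mu=\sum_{z\ge1}zg(z)$.

**Theorem 2.** *Let $d=1$ and $c=1$. The following hold almost surely as $y\to\infty$.*

*(a) If $V$ is regularly varying with positive index, then*
$$L(y)\sim\frac1\mu\sum_{x\le y}V(x).$$

*(b) If $p_0(y)\asymp y^{-a}$ with $a>2$, the same formula holds, that is, $L(y)\sim(a/\mu)\,y\log y$.*

*(c) If $p_0(y)\asymp y^{-a}$ with $1<a\le2$, the formula fails, because $L(y)\le2y^{a-1}$ for infinitely many $y$.*

A geometric or negative binomial base measure with $V(y)\sim by$ gives the Gaussian tail $L(y)\sim by^2/(2\mu)$. A Poisson base measure gives $L(y)\sim y^2\log y/(2\mu)$. Among power laws, the formula holds exactly when $P_0$ has a finite mean. Unlike (1), the asymptotics in (a) and (b) are deterministic and do not involve $\alpha$.

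The difference from the DP is visible in the logarithmic score. In case (a), a distribution $p^*$ has finite expected loss $\sum_yp^*(y)L(y)$ if and only if $\sum_yp^*(y)\,yV(y)<\infty$, which is a moment condition. For a DP draw, the gamma representation shows that this loss is almost surely infinite even for $p^*=p_0$.

### 2.3 On the choice of the weights

Larger weights are often used to widen credible intervals. They also change which distributions the prior can generate. Put

$$c_j=\frac2{1+g_j(0)}\in(1,2).$$

**Theorem 3.** *Let $d\ge1$. If $c>c_j$, the $j$th marginal of $P$ has finite support almost surely. If $c<c_j$, it has infinite support with positive probability.*

**Theorem 4.** *Let $d=1$.*

*(a) If $c<1$ and $V$ is regularly varying with positive index, then $L(y)\sim V(y)/(1-c)$ almost surely.*

*(b) Let $1<c<c_1$, let $\rho>1$ be the unique solution of*
$$\sum_{z\ge1}g(z)(1-\rho^{-z})=1-1/c,$$
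*and assume $\sum_y\rho^{-y}V(y)<\infty$. Almost surely on the event that $S$ is infinite, $S$ contains all large integers and $\rho^{-y}L(y)\to W$ for a random $W\in(0,\infty)$.*

For example, the uniform kernel on $\{-1,0,1\}$ has $c_1=3/2$ and $\rho=c/(3-2c)$. More slowly decaying weights are covered by an elementary bound.

**Proposition 1.** *For arbitrary weights in $(0,1)$, we have $\mathbb E|S|\le\sum_{n\ge0}\prod_{i\le n}\{1-g(0)w_i\}$. This is finite if $nw_n\to\infty$.*

The table summarizes the univariate case when $V$ is regularly varying with positive index.

| Weights | Support | $-\log p(y)$ for large $y$ |
|---|---|---|
| $c<1$ | full | $V(y)/(1-c)$ |
| $c=1$ | full | $\mu^{-1}\sum_{x\le y}V(x)$ |
| $1<c<c_1$ | finite or cofinite | $W\rho^y$ when cofinite |
| $c>c_1$, or $nw_n\to\infty$ | finite | $\infty$ |

**Remark 2.** Agnoletto et al. (2025) compare four weight sequences. For three of them, namely $(\alpha+n)^{-2/3}$, their adaptive weights and those of Fong et al. (2023), every posterior draw has finite support almost surely. This holds in any dimension and for any bandwidths. The exact equal-tailed credible interval for $P\{x:|x|\ge m\}$ is then $\{0\}$ for all large $m$, although the posterior mean is positive.

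## 3 Multivariate counts

In several dimensions a remote value can be reached along many routes, and (3) selects the cheapest. Assume that

$$V(y)\sim R(|y|)\,v(y/|y|),\qquad|y|\to\infty, \tag{6}$$

where $R$ is regularly varying with index $\beta>0$ and $v$ is positive and continuous on the unit simplex. Extend $v$ to $\mathbb R^d$ so that it is homogeneous of degree $\beta$ and even in each coordinate.

The function $H(\xi)=\mathbb E(\xi\cdot Z)_+=\mathbb E|\xi\cdot Z|/2$ is a norm, invariant under sign changes of the coordinates. Let $H^*$ be its dual norm, and set

$$D(x)=\inf_\gamma\int_0^1v(\gamma(t))\,H^*(\gamma'(t))\,\mathrm dt,$$

where the infimum is over Lipschitz paths from $0$ to $x$.

**Theorem 5.** *Let $c=1$ and assume (6). Then, almost surely,*
$$L(y)\sim|y|\,R(|y|)\,D(y/|y|),\qquad|y|\to\infty.$$

The kernel therefore fixes the local geometry, and the base measure fixes the cost per unit length. Lemma A.3 shows that $y$ first appears at time $\exp[\{1+o(1)\}L(y)]$. Counting lattice points then gives the following.

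**Corollary 2.** *If moreover $R(s)=s^\beta$, the number of distinct values among $Y_1,\dots,Y_n$ is almost surely asymptotic to*
$$\mathrm{vol}\{x\in[0,\infty)^d:D(x)\le1\}\,(\log n)^{d/(\beta+1)}.$$

## 4 Discussion

Although the law of a MAD prior remains unknown, its tails are explicit. They follow the base measure for $c<1$ and combine the base measure with the kernel for $c=1$. For $c>1$, the rate $\rho$ and the threshold for finite support do not involve the base measure. By Remark 1, no finite sample changes these regimes. Our statements concern the exact limit $p$, and not the strictly positive approximation obtained by stopping predictive resampling at a finite time.

We have not treated the critical values $c=c_j$, the exact tail in Theorem 2(c), or multivariate tails for $c>1$. For $1<c<c_1$, the probability of infinite support and the law of $W$ also remain open.

## Appendix A. Proofs

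### A.1 Preliminary results

Let $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$ and $\nu_y=\inf\{n:Y_n=y\}$. The letter $C$ denotes a finite constant that may change from line to line and does not depend on sites or times. In almost sure statements it may be random.

We use Freedman's (1975) inequality. If a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $s^2$, then its absolute value ever reaches $x$ with probability at most $2\exp[-x^2/\{2(s^2+bx)\}]$. We also use Ville's inequality. If $X$ is the logarithm of the supremum of a nonnegative supermartingale started at one, then $\mathbb P(X>s)\le e^{-s}$. By Borel–Cantelli, any family $(X_y)_{y\in\mathcal Y}$ of such variables satisfies $X_y\le C\ell(y)$ almost surely.

**Lemma A.1.** *For arbitrary weights and $y\in I\subseteq\mathcal Y$,*
$$\mathbb P(Y_1,\dots,Y_n\notin I,\;Y_{n+1}=y)\le p_0(y)\prod_{i\le n}\{1-w_iq(y,I)\}.$$

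*Proof.* By (4), $\mathbb E\{p_i(y)\mathbf 1(Y_i\notin I)\mid\mathcal F_{i-1}\}\le p_{i-1}(y)\{1-w_i+w_iq(y,I^c)\}$. Iterate this bound. ∎

The next lemma says that $p_n(y)$ stabilizes once $np_n(y)$ is large. It is a quantitative version of an idea in Sidorova (2018, Proposition 2.3).

**Lemma A.2.** *There is a deterministic $C_1$ such that, for every $y$ and every stopping time $\tau\ge1$, on $\{\tau<\infty\}$,*
$$\mathbb P\Big\{\sup_{n\ge\tau}|p_n(y)-p_\tau(y)|>p_\tau(y)/2\;\Big|\;\mathcal F_\tau\Big\}\le2e^{-\tau p_\tau(y)/C_1}.$$

*Proof.* The increment at time $n>\tau$ is bounded by $w_n\le C/\tau$ and has conditional variance at most $w_n^2p_{n-1}(y)$. Stop at the first exit from $[p_\tau(y)/2,3p_\tau(y)/2]$. The total conditional variance is then at most $Cp_\tau(y)/\tau$, and Freedman's inequality applies. ∎

For $A\ge2(d+1)$, define

$$M_y=A\ell(y),\qquad\tau_y=\inf\{n\ge1:np_n(y)\ge M_y\},\qquad T(y)=\log\tau_y.$$

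By (5), $np_n(y)\le M_y+C$ for $n\le\tau_y$, with $C$ deterministic. Let $E_A$ be the event that $p_n(y)/p_{\tau_y}(y)\in[1/2,3/2]$ for all $y$ with $\tau_y<\infty$ and all $n\ge\tau_y$. Lemma A.2 gives $\mathbb P(E_A^c)\le2\sum_y(3+|y|)^{-A/C_1}$, which tends to zero as $A\to\infty$. It therefore suffices to prove the almost sure statements of the theorems on $E_A$, for each fixed $A$.

On $E_A$, the quantities $L(y)$ and $T(y)$ are finite or infinite together, and when they are finite

$$|L(y)-T(y)|\le\log M_y+C\le C\ell(y)^{1/2}. \tag{7}$$

**Lemma A.3.** *Almost surely on $E_A$:*

*(i) $N_y:=\sum_{n\le\tau_y}\{\mathbf 1(Y_n=y)+p_{n-1}(y)\}\le C\ell(y)^2$ for all $y$;*

*(ii) $\{np_{n-1}(Y_n)\}^{-1}\le C(3+|Y_n|)^{d+1}(1+\log n)^2$ for all $n$;*

*(iii) $\log\nu_y\le L(y)+C\ell(y)$ for large $|y|$ and, if $c\le1$, also $L(y)\le\log\nu_y+C\ell(y)^2$.*

*Proof.* (i) The process $np_n(y)-\sum_{i\le n}p_{i-1}(y)$ is a martingale. By optional stopping, at any time the conditional expectation of the remaining part of $N_y$ is at most $M'=2(M_y+C)$. Each term of $N_y$ is at most $2$. Markov's inequality, applied at successive crossing times, gives $\mathbb P\{N_y>m(2M'+2)\}\le2^{-m}$. Take $m=\lceil2(d+1)\ell(y)\rceil$ and apply Borel–Cantelli.

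(ii) With $C=1$, the inequality fails at time $n$ with probability at most $\sum_x(3+|x|)^{-d-1}/\{n(1+\log n)^2\}$. This is summable in $n$.

(iii) On $E_A$, each draw in $(\tau_y,2\tau_y]$ equals $y$ with conditional probability at least $M_y/(2\tau_y)$. Thus $\mathbb P(E_A,\tau_y<\infty,\nu_y>2\tau_y)\le e^{-M_y/2}$, which is summable in $y$. The first claim follows from (7). If $c\le1$ and $n\ge\nu_y$, then
$$p_n(y)\ge g(0)w_{\nu_y}\prod_{\nu_y<i\le n}(1-w_i)\ge\frac1{Cn}.$$
Hence $T(y)\le\log\nu_y+CN_y$, and the second claim follows from (i) and (7). ∎

We now write (2) in multiplicative form. Put $\bar w_i=w_i/(1-w_i)$, which also satisfies (5), and

$$\xi_i(y)=\bar w_i\frac{k_i(y\mid Y_i)}{p_{i-1}(y)},\qquad\eta_i(y)=\bar w_i\frac{q(y,Y_i)}{p_{i-1}(Y_i)}.$$

Then $p_i(y)=(1-w_i)p_{i-1}(y)\{1+\xi_i(y)\}$. Consequently, uniformly in $y$ and $n\ge1$,

$$\log\{np_n(y)\}=-V(y)+(1-c)\log n+\sum_{i\le n}\log\{1+\xi_i(y)\}+O(1). \tag{8}$$

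If $Y_i\ne y$, then (4) gives $\xi_i(y)\le\eta_i(y)$, with equality when $p_{i-1}(Y_i)\ge2^dp_{i-1}(y)$. If $Y_i=y$, then $\xi_i(y)\le\eta_i(y)/g(0)$. Finally, every $\mathcal F_{i-1}$-measurable set $B_i$ satisfies

$$\mathbb E\{\eta_i(y)\mathbf 1(Y_i\in B_i)\mid\mathcal F_{i-1}\}=\bar w_i\,q(y,B_i). \tag{9}$$

The right side of (9) does not involve the probabilities of the points of $B_i$. This cancellation is what makes the balance equation deterministic.

**Lemma A.4.** *Almost surely on $E_A$, for all $y$ and all integers $1\le n\le\tau_y$,*
$$\log\{np_n(y)\}\ge\Phi_y(\log n;T)-V(y)-C\ell(y)^{1/2}.$$

*Proof.* Fix $y$ and let
$$B_i=\{x\ne y:\ i-1\ge2^{d+1}M_y\tau_x,\ \ p_{i-1}(x)\ge1/(2\tau_x)\},\qquad\zeta_i=\eta_i(y)\mathbf 1(Y_i\in B_i).$$
If $i\le\tau_y$ and $x\in B_i$, then $p_{i-1}(y)<M_y/(i-1)\le2^{-d}p_{i-1}(x)$. Hence $\xi_i(y)\ge\zeta_i$ for $i\le\tau_y$. Moreover,
$$\sum_i\mathbb E(\zeta_i^2\mid\mathcal F_{i-1})\le\sum_xq(y,x)\,2\tau_x\sum_{i>\tau_x}\bar w_i^2\le C,$$
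where the sum is over $x$ with $\tau_x<\infty$ and $C$ is deterministic.

Let $\lambda=\ell(y)^{1/2}\ge1$. Since $(1+\zeta)^{-\lambda}\le1-\lambda\zeta+\lambda^2\zeta^2$ for $\zeta\ge0$, identity (9) shows that
$$\prod_{i\le n}(1+\zeta_i)^{-\lambda}\exp\{\lambda\bar w_iq(y,B_i)-\lambda^2\mathbb E(\zeta_i^2\mid\mathcal F_{i-1})\}$$
is a supermartingale. Ville's inequality gives, for all $y$ and $n$,
$$\sum_{i\le n}\log(1+\zeta_i)\ge\sum_{i\le n}\bar w_iq(y,B_i)-C\lambda-C\ell(y)/\lambda.$$
On $E_A$, the last condition defining $B_i$ follows from the preceding one. The sum on the right is therefore at least
$$c\sum_{x\ne y}q(y,x)\{\log n-T(x)\}_+-C\log M_y-C.$$
The missing term $x=y$ vanishes because $n\le\tau_y$. Now apply (8). ∎

**Lemma A.5.** *Let $(\tilde\tau_x)_{x\in\mathcal Y}$ be stopping times with $\tilde\tau_x\ge1$, and let $\tilde T(x)=\log\tilde\tau_x$. There are variables $X_y$ with $\mathbb P(X_y>s)\le e^{-s}$ and a deterministic $C$ such that, for all integers $1\le n\le\tilde\tau_y$,*
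$$\log\{np_n(y)\}\le\Phi_y(\log n;\tilde T)-V(y)+X_y+C+\sum_{i\le n:\ i\le\tilde\tau_{Y_i}}\log\Big\{1+\frac{Cq(y,Y_i)}{ip_{i-1}(Y_i)}\Big\}.$$

*Proof.* Let $B_i=\{x:\tilde\tau_x<i\}$, which does not contain $y$ when $i\le\tilde\tau_y$. By (9),
$$\prod_{i\le n}\{1+\eta_i(y)\mathbf 1(Y_i\in B_i)\}\,e^{-\bar w_iq(y,B_i)}$$
is a supermartingale. Let $X_y$ be the logarithm of its supremum. The terms of (8) with $Y_i\in B_i$ sum to at most $X_y+c\sum_xq(y,x)\{\log n-\tilde T(x)\}_++C$. For the other terms, use $\xi_i(y)\le\eta_i(y)/g(0)$. ∎

**Lemma A.6.** *If $c>1$, then $\liminf_{|y|\to\infty}L(y)/|y|>0$ almost surely.*

*Proof.* Iterating (2) gives $p_n=\pi_{0n}p_0+\sum_{i=1}^n\pi_{in}k_i(\cdot\mid Y_i)$, with deterministic weights and $\pi_{0n}\asymp n^{-c}$. We may thus generate $Y_{n+1}$ by first choosing an independent index $J$ with probabilities $\pi_{in}$. If $J=0$, we draw from $p_0$ and call the draw *fresh*. Otherwise we draw from $k_J(\cdot\mid Y_J)$.

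Set $\Gamma_{n+1}=0$ for a fresh draw, and $\Gamma_{n+1}=\Gamma_J+|Y_{n+1}-Y_J|$ otherwise. Choose $a_0>0$ with $m=2^d\mathbb Ee^{a_0|Z|}<\infty$, and put $e_n=\mathbb Ee^{a_0\Gamma_n}$. Rejection only shortens a step, so
$$e_{n+1}\le b_n:=\pi_{0n}+m\sum_{i=1}^n\pi_{in}e_i,\qquad b_n=(1-w_n)b_{n-1}+mw_ne_n\le(1+mw_n)b_{n-1}.$$
Thus $e_n$ grows at most polynomially, and Borel–Cantelli gives $\Gamma_n=O(\log n)$. Since $c>1$, there are finitely many fresh draws, so $|Y_n|=O(\log n)$. Hence $\log\nu_y\ge|y|/C$ for large $|y|$, and Lemma A.3(iii) concludes the proof. ∎

We also record an inequality for $d=1$. Let $f:\mathcal Y\to[0,\infty]$ tend to infinity and be finite at infinitely many points. Let $\underline f(y)=\min_{x\ge y}f(x)$ be attained at $y'$, and put $\underline f=0$ on the negative integers. Then

$$\sum_xq(y',x)\{f(y')-f(x)\}_+\le\frac1{G(y)}\sum_{z\ge1}g(z)\{\underline f(y)-\underline f(y-z)\}. \tag{10}$$

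Indeed, only $x<y$ contribute on the left. For these, $q(y',x)\le q(y,x)$, because $g$ is unimodal and $G$ is nondecreasing.

### A.2 Proof of Theorem 1

We work on $E_A$. The function $\Phi_y(\cdot;f)$ is Lipschitz with constant $1+c$. By (7), $|\Phi_y(t;T)-\Phi_y(t;L)|\le C\ell(y)^{1/2}$ uniformly in $t$.

(a) By (7), every real $t\in[0,L(y)]$ lies within $C\ell(y)^{1/2}$ of some $\log n$ with $n\le\tau_y$. Combine Lemma A.4 with $np_n(y)\le M_y+C$.

(b) Apply Lemma A.5 with $\tilde\tau=\tau$ and $n=\tau_y$. The left side is nonnegative, and $X_y\le C\ell(y)$. By Lemma A.3(i) and (ii), the last sum is at most
$$C\sum_x\ell(x)^2\log\big[1+Cq(y,x)(3+|x|)^{d+1}\{1+T(y)\}^2\big].$$
Put $h=\log\{3+|y|+T(y)\}$ and $r=|x-y|$. Since $q(y,x)\le Ce^{-a_0r}$, the term indexed by $x$ is at most
$$C(h+r)^2\log\{1+Ce^{(d+3)h-a_0r/2}\}.$$
There are $O(h^d)$ terms with $r\le4(d+3)h/a_0$, each of size $O(h^3)$. Each remaining term is at most $C(h+r)^2e^{-a_0r/4}$, so these sum to $O(h^2)$. Hence $\Phi_y(T(y);T)\ge V(y)-Ch^{d+3}$, and (7) gives the claim. ∎

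We record two consequences. If $c>1$, then part (b) and Lemma A.6 give

$$\Phi_y(L(y);L)\ge-L(y)^{1/2}\qquad\text{for all but finitely many }y\in S. \tag{11}$$

If $c=1$, then $L$ is finite by Corollary 1, and keeping a single term in part (a) gives

$$|L(x)-L(y)|\le C\{V(x)+V(y)+\ell(y)\}\qquad\text{whenever }|x-y|=1. \tag{12}$$

### A.3 Proof of Theorem 2

(a) This is the case $d=1$ of Theorem 5, proved independently in Section A.6. Take $R=V$ and $v(x)=|x|^\beta$. Then $H^*(z)=|z|/\mu$ and $D(1)=1/\{\mu(\beta+1)\}$. Karamata's theorem gives $\sum_{x\le y}V(x)\sim yV(y)/(\beta+1)$.

(b) Here $V(y)=a\log y+O(1)$, so the increments of $L$ are $O(\log y)$ by (12). For fixed $K$, Theorem 1(a) gives
$$\sum_{z=1}^Kg(z)\{L(y)-L(y-z)\}\le\{a+o(1)\}\log y.$$
Summing over $K\le y\le m$ gives $L(m)\sum_{z=1}^Kzg(z)\le\{a+o(1)\}m\log m$. Letting $K\to\infty$ proves the upper bound.

For the lower bound, the error in Theorem 1(b) is too large, and we improve it at most sites. Put
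$$f(y)=\log\nu_y,\qquad I_y=\{x:|x-y|\le\ell(y)^2\},\qquad\bar\nu_y=\min_{x\in I_y}\nu_x,\qquad n_y=e^{y\ell(y)^2}.$$
Lemma A.3(iii) gives $f(y)=L(y)+O\{\ell(y)^2\}$. Therefore, for large $y$,
$$\nu_y\le n_y,\qquad\nu_y\le\bar\nu_y\,e^{\ell(y)^4}.$$
Since $q(y,I_y^c)\log n_y\to0$, Lemma A.1 gives
$$\mathbb P(\nu_y=\bar\nu_y\le n_y)\le Cp_0(y)\sum_{n\le n_y}n^{-q(y,I_y)}\le Cy^{1-a}\ell(y)^2.$$
This is summable because $a>2$. Thus $\bar\nu_y<\nu_y$ for all large $y$.

Let $X_y$ be as in Lemma A.5 with $\tilde\tau=\nu$. Call $y$ *bad* if $X_y>16\log\ell(y)$, or if some $i\in(\bar\nu_y,\bar\nu_ye^{\ell(y)^4}]$ has $Y_i=y$ and $ip_{i-1}(y)\le\ell(y)^{-20}$. Summing conditional probabilities over $i$ shows that $y$ is bad with probability at most $2\ell(y)^{-16}$. Hence $\sum_{y\text{ bad}}\ell(y)^{10}/(y+1)<\infty$ almost surely. By Kronecker's lemma, there are $o\{m/\ell(m)^{10}\}$ bad sites up to $m$.

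Suppose that $y$ is large and that $I_y$ contains no bad site. Apply Lemma A.5 at $n=\nu_y$, where $np_n(y)\ge1/C$. The last sum there has at most one term for each $x$. The terms with $x\in I_y$ total at most
$$\sum_x\log\{1+Cq(y,x)\ell(y)^{20}\}=O[\{\log\ell(y)\}^2].$$
By Lemma A.3(ii), the other terms total at most $C\sum_{x\notin I_y}q(y,x)(3+x)^2(1+\log n_y)^2=o(1)$. Therefore

$$\sum_xq(y,x)\{f(y)-f(x)\}_+\ge\{a-o(1)\}\log y. \tag{13}$$

Now let $y$ be any large site and let $y'$ attain $\underline f(y)$. Since $\bar\nu_{y'}<\nu_{y'}$, the interval $I_{y'}$ contains a point below $y$, so $y'-y\le2\ell(y)^2$. Consequently (13) applies to $y'$ for all but $o(m)$ of the sites $y\le m$. For those sites, (10) gives
$$\sum_{z\ge1}g(z)\{\underline f(y)-\underline f(y-z)\}\ge\{a-o(1)\}\log y.$$
The left side is nonnegative for every $y$, and its sum over $y\le m$ is at most $\mu\underline f(m)$. Hence $\mu f(m)\ge\{a-o(1)\}m\log m$, as required.

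(c) Use the construction in the proof of Lemma A.6, which is valid for every $c$. The events that $Y_n$ is fresh and exceeds $(\log n)^{1/(a-1)}$ are independent, with probabilities of order $1/(n\log n)$. Infinitely many of them occur. So $\log\nu_y\le y^{a-1}$ for infinitely many $y$, and Lemma A.3(iii) applies. ∎

### A.4 Proofs of Theorem 3 and Proposition 1

Take $j=1$ and put $\theta=1-1/c$.

Let $c>c_1$, and suppose that the first coordinate is unbounded on $S$. Let $y$ maximize $p$ on $\{x:x_1\ge m\}$. Then $y\in S$, and $L(x)\ge L(y)$ whenever $x_1\ge y_1$. Since $q(y,\{x:x_1\ge y_1\})\ge\{1+g_1(0)\}/2=1/c_1$, we get
$$\Phi_y(L(y);L)\le(1-c/c_1)L(y).$$
As $m\to\infty$ we have $L(y)\to\infty$, and this contradicts (11).

Now let $c<c_1$. By Corollary 1 we may assume $c>1$. We construct a finite set $B$ such that $B\subseteq S$ forces the first coordinate to be unbounded on $S$. Choose an integer $K\ge1$ so that $\epsilon=\mathbb P(\max_j|Z_j|>K)$ satisfies
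$$\{1-g_1(0)\}/2-2\epsilon>\theta.$$
Write $x=(x_1,x')$ and $Q=\{-K,\dots,K\}^{d-1}$. Define
$$F(x')=\min\Big\{\frac14\sum_{z'\in Q}m_{z'}^2:\ x'=b+\sum_{z'\in Q}m_{z'}z',\ m_{z'}\in\mathbb Z,\ |m_{z'}|\le2K+1\Big\},$$
with $\min\emptyset=\infty$. The integer vector $b$ is chosen so that the finite set $\{F<\infty\}$ lies in the nonnegative orthant. For $d=1$ take $F=0$. Let $U(x)=x_1+F(x')$.

Fix $y$ with $U(y)<\infty$ and $z'\in Q$, and put $\Delta_\pm=F(y'\pm z')-F(y')$. Change the coefficient $m_{z'}$ by one unit in an optimal representation of $y'$. This shows that $\Delta_++\Delta_-\le1/2$ if $|m_{z'}|\le2K$, and that $\min\Delta_\pm<-K$ otherwise. In the first case the interval $[-\Delta_+,\Delta_-]$ contains at most one integer. By the symmetry of $Z_1$, in both cases
$$\mathbb P(Z_1+\Delta_+<0)+\mathbb P(Z_1+\Delta_-<0)\ge1-g_1(0)-\epsilon.$$
Average over $z'\in Q$, using the symmetry of $Z'$, and then discard the event $|Z_1|>K$. For $y_1\ge K$ we obtain

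$$q(y,\{x\in\mathcal Y:U(x)<U(y)\})\ge\{1-g_1(0)\}/2-2\epsilon>\theta. \tag{14}$$

Let $B=\{y\in\mathcal Y:U(y)<\infty,\ y_1<K\}$. If $B\subseteq S$, then $S$ contains every $y\in\mathcal Y$ with $U(y)<\infty$. Otherwise a missing point with the smallest value of $U$ would have $q(y,S)>\theta$ by (14), contrary to Corollary 1.

It remains to show that $\mathbb P(B\subseteq S)>0$. With positive probability, the first $n$ draws cycle through $B$. On this event, the draws in $(n/2,n]$ ensure that $p_n(y)\ge\delta$ on $B$, for some $\delta>0$ independent of large $n$. By Lemma A.2, the conditional probability that $B\subseteq S$ is at least $1-2|B|e^{-n\delta/C_1}$, which is positive for large $n$. ∎

For Proposition 1, every point of $S$ is eventually drawn, by the conditional Borel–Cantelli lemma. Apply Lemma A.1 with $I=\{y\}$ and sum over $n$ and $y$. ∎

### A.5 Proof of Theorem 4

(a) Theorem 1(a) gives $(1-c)L(y)\le\{1+o(1)\}V(y)$. The error in Theorem 1(b) is therefore $o\{V(y)\}$, and that inequality reads
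$$L(y)\ge\{1-o(1)\}V(y)+c\sum_xq(y,x)\min\{L(x),L(y)\}.$$
Since $V(y+z)/V(y)\to1$ for fixed $z$, Fatou's lemma shows that the finite number $b=\liminf L/V$ satisfies $b\ge1+cb$. Thus $b\ge1/(1-c)$.

(b) Suppose that $S$ is infinite, and put $\theta=1-1/c$.

*The support is cofinite.* Call $r$ a record if $p(r)>p(x)$ for all $x>r$. There are infinitely many records. If $r<r'$ are consecutive records, then $r'$ maximizes $p$ on $(r,\infty)$. Hence
$$\Phi_{r'}(L(r');L)\le L(r')\{1-c+c\,q(r',S\cap[0,r])\},$$
and (11) gives $q(r',S\cap[0,r])\ge\theta-o(1)$.

For large records it follows that $r'-r\le K$, where $K$ is the largest integer with $\sum_{z\ge K}g(z)\ge\theta/4$. Note that $g(K)>0$. For $r<y<r'$, the monotonicity used in (10) yields
$$q(y,S)\ge q(r',S\cap[0,r])+q(y,r')\ge\theta+g(K)-o(1).$$
By Corollary 1, $S$ contains all $y\ge y_0$, for some $y_0$.

*The limit exists.* Put
$$\kappa=1-c+c\sum_{z\ge1}g(z)=1-c/c_1>0,\qquad f_z=c\,g(z)\rho^{-z}/\kappa\quad(z\ge1).$$
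By the definition of $\rho$, the $f_z$ sum to one. Let $h_y=\rho^{-y}L(y)$ for $y\ge y_0$ and $h_y=0$ for $y<y_0$. Keeping only the terms $y_0\le x<y$ in Theorem 1(a) gives
$$(1-\epsilon_y)h_y\le\sum_{z\ge1}f_zh_{y-z}+C\rho^{-y}\{V(y)+\ell(y)\},\qquad\epsilon_y=\frac c\kappa\sum_{z>y-y_0}g(z).$$
Both error sequences are summable, so the running maximum of $h$ is bounded.

It follows that $b_y=h_y-\sum_zf_zh_{y-z}$ has summable positive part. Its partial sums are $\sum_{y\le m}b_y=\sum_{x\le m}h_x\sum_{z>m-x}f_z\ge0$, so $\sum_y|b_y|<\infty$. Now $h$ is the convolution of $b$ with the renewal sequence of $(f_z)$. Since $f_1>0$, that sequence converges to $1/\sum_zzf_z$ (Feller, 1968, Chapter XIII). By dominated convergence, $h_y$ has a finite limit $W$.

*The limit is positive.* Put $\underline h_y=\rho^{-y}\underline L(y)$. Apply (11) at the point $y'$ attaining $\underline L(y)$, and then (10). For all $y$ from some $y_1$ on, we have $\underline h_y>0$ and
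$$(1+\delta_y)\underline h_y\ge\sum_{z\ge1}f_z\underline h_{y-z},\qquad\kappa\delta_y=c\{G(y)^{-1}-1\}+\underline L(y)^{-1/2}.$$
Therefore $m_y=\min_{y_1\le x\le y}\underline h_x$ satisfies
$$m_y\ge\frac{m_{y-1}}{1+\delta_y}\sum_{z\le y-y_1}f_z,\qquad y>y_1.$$
The infinite product of the last factors is positive, because $f_1>0$ and $(f_z)$ has a finite mean. Since $\delta_y\to0$, we first obtain $m_y\ge e^{-o(y)}$. Thus $\underline L$ grows exponentially, and $\sum_y\delta_y<\infty$. Using the recursion again gives $\inf_ym_y>0$, and so $W>0$. ∎

### A.6 Proof of Theorem 5

By (12), $L$ grows at most polynomially. Theorem 1 and (6) then give

$$\sum_xq(y,x)\{L(y)-L(x)\}_+\sim V(y),\qquad|y|\to\infty. \tag{15}$$

The rest of the proof is deterministic. The lower bound uses the comparison method for monotone schemes (Barles and Souganidis, 1991; Calder and Ettehad, 2022).

Define $u_s(x)=L(\lfloor sx\rfloor)/\{sR(s)\}$ on $[0,\infty)^d$. Regular variation with positive index implies that $V(\lfloor sx\rfloor)/R(s)\to v(x)$ locally uniformly as $s\to\infty$. By (12) and the Arzelà–Ascoli argument, every sequence $s\to\infty$ has a subsequence along which $u_s$ converges locally uniformly. The limit $u$ is locally Lipschitz with $u(0)=0$. It suffices to show that $u=D$, since the theorem then follows by taking $s=|y|$.

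*Upper bound.* For fixed $z\in\mathbb Z^d$, the functions $s\{u_s(x)-u_s(x+z/s)\}$ are locally bounded on the open orthant and converge weakly to $-z\cdot\nabla u$. Restrict the sum in (15) to $|x-y|\le K$, and use the weak lower semicontinuity of the positive part. This gives $\sum_{|z|\le K}g(z)(-z\cdot\nabla u)_+\le v$ almost everywhere. Letting $K\to\infty$, we get $H(\nabla u)\le v$.

Extend $u$ to $\mathbb R^d$ evenly in each coordinate, which preserves this inequality. Mollifying and integrating along any path from $0$ to $x$ gives $u(x)\le D(x)$.

*Lower bound.* From its definition, $D$ is locally Lipschitz, even in each coordinate, homogeneous of degree $\beta+1$, and positive away from zero. It satisfies $H(\nabla D)\le v$ almost everywhere.

Fix $x_0\ne0$ in the orthant, $0<b<D(x_0)$ and a small $\epsilon>0$. Mollify $(b-|D-D(x_0)|)_+$ with a narrow radial kernel, and multiply by $1-2\epsilon$. The result is a smooth function $\phi$, even in each coordinate, whose compact support avoids the origin. By convexity of $H$, the mollifier can be chosen so that
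$$H(\nabla\phi)\le(1-\epsilon)v,\qquad\phi(x_0)\ge(1-3\epsilon)b.$$

Suppose that, for arbitrarily large $s$, the function $y\mapsto\phi(y/s)-u_s(y/s)$ has a positive maximum over $\mathcal Y$, attained at $y=y(s)$. Since $u_s\ge0$, along a subsequence $y/s$ tends to a point $x_*$ in the support of $\phi$. Maximality and Taylor's formula give, for all $x\in\mathcal Y$,
$$\{L(y)-L(x)\}/R(s)\le\nabla\phi(y/s)\cdot(y-x)+C|x-y|^2/s.$$
Inserting this in (15) yields
$$v(x_*)\le\liminf\sum_xq(y,x)\{\nabla\phi(x_*)\cdot(y-x)\}_+.$$

Under $q(y,\cdot)$, the coordinates of $x-y$ are independent and have uniformly bounded second moments. If $x_{*j}>0$, the law of the $j$th coordinate tends to $g_j$. If $x_{*j}=0$, that coordinate plays no role, because evenness forces $\partial_j\phi(x_*)=0$. The right side therefore equals $H(\nabla\phi(x_*))\le(1-\epsilon)v(x_*)$. This is impossible, since $v(x_*)>0$.

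Hence $u\ge\phi$ on the orthant, and $u(x_0)\ge(1-3\epsilon)b$. Letting $\epsilon\to0$ and $b\to D(x_0)$ completes the proof. ∎

## References

Agnoletto, D., Rigon, T. and Dunson, D. B. (2025). Nonparametric predictive inference for discrete data via Metropolis-adjusted Dirichlet sequences. arXiv:2507.08629.

Barles, G. and Souganidis, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis* 4, 271–283.

Berti, P., Pratelli, L. and Rigo, P. (2004). Limit theorems for a class of identically distributed random variables. *Annals of Probability* 32, 2029–2052.

Berti, P., Pratelli, L. and Rigo, P. (2013). Exchangeable sequences driven by an absolutely continuous random measure. *Annals of Probability* 41, 2090–2102.

Calder, J. and Ettehad, M. (2022). Hamilton–Jacobi equations on graphs with applications to semi-supervised learning and data depth. arXiv:2202.08789.

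Desquesnes, X., Elmoataz, A. and Lézoray, O. (2013). Eikonal equation adaptation on weighted graphs: fast geometric diffusion process for local and non-local image and data processing. *Journal of Mathematical Imaging and Vision* 46, 238–257.

Doss, H. and Sellke, T. (1982). The tails of probabilities chosen from a Dirichlet prior. *Annals of Statistics* 10, 1302–1305.

Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley.

Fong, E., Holmes, C. and Walker, S. G. (2023). Martingale posterior distributions. *Journal of the Royal Statistical Society B* 85, 1357–1391.

Fortini, S. and Petrone, S. (2020). Quasi-Bayes properties of a procedure for sequential learning in mixture models. *Journal of the Royal Statistical Society B* 82, 1087–1114.

Frazier, D. T. and Wang, H. (2026). Concentration and calibration in predictive Bayesian inference. arXiv:2605.00455.

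Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

Gravner, J. and Griffeath, D. (1996). First passage times for threshold growth dynamics on $\mathbb Z^2$. *Annals of Probability* 24, 1752–1778.

Morris, S. (2000). Contagion. *Review of Economic Studies* 67, 57–78.

Pemantle, R. (1990). A time-dependent version of Pólya's urn. *Journal of Theoretical Probability* 3, 627–637.

Sidorova, N. (2018). Time-dependent Pólya urn. arXiv:1807.04844.
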